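# Optimal online label selection for committee machines, and how uncertainty sampling stalls specialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which samples of a Gaussian stream in dimension $d$ should be labeled when the teacher is a two-layer network of fixed width with symmetric hidden units, such as a majority vote of orthogonal halfspaces. The learner may be any online rule that keeps $d^{o(1)}$ weight vectors, sees each sample through its preactivations and norm, and updates within the span of its weights and that sample. This class contains SGD with every loss and learning rate schedule. Under nondegeneracy conditions that we verify for majority votes, we optimize jointly over update rules and query policies, on the time scale $d\ln d$. Under a labeling budget, the error drops from its plateau value to the Bayes error at an explicit threshold. For noiseless labels, we find the exact leading constant of the optimal cost of mistakes and queries. The optimal way to leave the plateau uses a score that multiplies a function of the margin by the disagreement between hidden units. For majority votes this score vanishes where the learner is least certain. If the linear part of the teacher is known and the uncertainty window shrinks faster than $t^{-1/3}$, then on polynomially long streams every rule in the class needs $d^{2-o(1)}$ labels. For each odd $K\ge3$, there is a majority of $K$ halfspaces for which it needs $d^{K-1-o(1)}$. In both cases $O(d\ln d)$ random labels suffice.

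## Introduction

A classifier that pays for its labels is usually advised to ask about the samples it is least sure of. For a linear teacher this advice is well founded, and it makes the error decay exponentially in the number of labels. A two-layer network faces an additional obstacle. Online training first finds the average of the teacher's hidden units. It then stays on a long *plateau*, until the hidden units of the student *specialize* to those of the teacher. In high dimensions the plateau takes up almost all of the training time, so a query policy should be judged by how quickly it ends the plateau.

Cui, Mignacco and Mori (2026) cast online label selection as a control problem with two objectives: the final error under a labeling budget, and the cumulative cost of mistakes and queries. For a linear classifier with a fixed update rule, they derive the myopic policies and optimize threshold schedules numerically. They also show that, for a two-layer student of a linear teacher, the myopic policy is not a threshold on the output. They leave optimal selection for two-layer networks open.

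We solve both problems for symmetric two-layer teachers, without fixing the update rule or the form of the policy. The answer involves two features of a sample. One is its margin $\omega$ along the average hidden unit. The other is its preactivation $z$ along the direction in which the learner is trying to break the symmetry. For a student with two hidden units near the plateau, these are the normalized sum and difference of the two preactivations. A label advances specialization in proportion to $\lambda(\omega)z^2$, for an explicit function $\lambda$. For the teachers and online rules of Section 1, our **main contributions** are:

- We find the exact length of stream, of order $d\ln d$, needed to learn the teacher when a fraction $\gamma$ of the samples may be labeled. An optimal policy thresholds $\lambda(\omega)z^2$. As $\gamma\to0$, it saves an unbounded factor in labels over every policy based on the margin alone (Theorem 3.1).
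- For noiseless labels, we find the optimal cumulative cost at every horizon of order $d\ln d$. The myopic policy is optimal up to a critical horizon. Beyond that horizon it can lose an arbitrarily large factor (Theorem 4.1).
- We prove that uncertainty sampling with a narrow window around an accurate linear classifier changes the *exponent* of the label complexity. For the majority committee it needs $d^{2-o(1)}$ labels, against $O(d\ln d)$ for random sampling. For other majority votes the exponent is arbitrarily large (Theorem 5.1).

### Related works

**Plateaus and optimal online rules.** The plateau was described by Saad and Solla (1995), and its logarithmic length by Biehl et al. (1996). Arnaboldi et al. (2023) study the prefactor of such escape times for SGD. Optimal update rules have been derived from limiting ODEs by Kinouchi and Caticha (1992), Vicente and Caticha (1997), and Rattray and Saad (1997). Our drift estimate is a version of their variational argument. The ODE limit covers $O(d)$ steps of a regular rule. We need $d\ln d$ or polynomially many steps of an arbitrary adaptive rule, and obtain this by a change of measure in the spirit of Russo and Zou (2016).

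**Multi-index models.** The constant $1/\mathbb E\lambda$ is the one found in weak recovery thresholds for passive data (Mondelli and Montanari, 2019; Aubin et al., 2018; Troiani et al., 2025). The order of the first informative Hermite coefficient is known to govern sample complexity (Ben Arous et al., 2021; Damian et al., 2024). We show that label selection can raise this order. The last stage of our algorithm uses the staircase mechanism of Abbe et al. (2023) and Troiani et al. (2025). Our polygon teacher adapts the planar construction of Diakonikolas et al. (2020).

**Uncertainty sampling.** Seung et al. (1992), Dasgupta et al. (2005) and Cui et al. (2019) study its benefits for halfspaces. It can miss clusters or converge to a poor stationary point (Dasgupta and Hsu, 2008; Mussmann and Liang, 2018). It can also be suboptimal for particular linear estimators in high dimensions (Tifrea et al., 2023; Kolossov et al., 2023; Cui and Lu, 2026). The loss proved here is polynomial in $d$, and no choice of online update rule avoids it.

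## 1 Problem setup

**Teacher.** The samples $x_1,\dots,x_n$ are independent $\mathcal N(0,I_d)$ vectors. The teacher is a uniformly random orthonormal frame $(\beta,V)$, with $\beta\in\mathbb R^d$ and $V\in\mathbb R^{d\times p}$. Labels $y\in\{\pm1\}$ follow
$$\mathbb P[y=1\mid x]=f(\omega,u),\qquad \omega=\langle\beta,x\rangle,\quad u=V^\top x .$$
The integer $p$ and the function $f$ are known and stay fixed as $d\to\infty$. Throughout we assume:

**(A1)** There is a group $\mathcal G\subset O(p)$, acting irreducibly and fixing no nonzero vector, such that $f(\omega,gu)=f(\omega,u)$ for all $g\in\mathcal G$. The map $\omega\mapsto f(\omega,\cdot)$ is continuous in Gaussian $L^1$.

A symmetric matrix that commutes with $\mathcal G$ is scalar. Hence, for a scalar function $\mu$,
$$\mathbb E[u\mid\omega,y]=0,\qquad \mathbb E[uu^\top-I\mid\omega,y]=\mu(\omega,y)\,I. \tag{1}$$
Define
$$\Psi(\omega)=\mathbb P[y=1\mid\omega],\qquad e(\omega)=\min\{\Psi(\omega),1-\Psi(\omega)\},\qquad \lambda(\omega)=\mathbb E[\mu(\omega,y)^2\mid\omega].$$
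Jensen's inequality gives $\lambda\le2$. The function $\lambda$ is continuous where $e>0$ and vanishes elsewhere, so it is lower semicontinuous.

The *plateau error* $\varepsilon_0=\mathbb Ee(\omega)$ is the least error of a classifier that uses only $\omega$. The Bayes error is $\varepsilon_\star=\mathbb E\min\{f,1-f\}$.

Our algorithms need two nondegeneracy conditions. Let $\phi$ be the standard Gaussian density and $H_l=(-1)^l\nabla^l\phi/\phi$ the Hermite tensor.

**(A2)** $\mathbb E[y\omega]>0$ and $\mathbb E\lambda(\omega)>0$.

**(A3)** For some $l\ge2$ and some bounded continuous $\varphi$, the tensor $T=\mathbb E[\varphi(\omega)yH_l(u)]$ has the following property. For almost every $u_1\in\mathbb R^p$, the vectors $u_1,\dots,u_p$ defined by $u_{j+1}=T[u_1,\dots,u_1,u_j,\cdot\,]$ span $\mathbb R^p$.

Condition (A3) says that one generic hidden direction reveals the others. It is automatic when $p=1$. The results on uncertainty sampling use:

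**(A4)** The teacher is odd: for every $\omega$ and almost every $u$, $f(-\omega,-u)=1-f(\omega,u)$. For constants $c,C>0$,
$$|\Psi(\omega)-\tfrac12|\ge c\min\{|\omega|,1\},\qquad \mathbb E_u\big[(1+\|u\|^2)\,|f(\omega,u)-f(0,u)|\big]\le C|\omega| .$$

**Two examples.** Let $K\ge3$ be odd and $y=\operatorname{sign}\sum_{j=1}^K\operatorname{sign}\langle\beta_j,x\rangle$.

- In the *majority committee*, the $\beta_j$ are orthonormal, $\beta=K^{-1/2}\sum_j\beta_j$ and $p=K-1$. The group $\mathcal G$ permutes the units.
- In the *polygon committee*, $p=2$ and $\beta_j=\beta+V(\cos\frac{2\pi j}K,\sin\frac{2\pi j}K)^\top$. The group $\mathcal G$ is dihedral.

**Lemma 1.1.** *Both examples satisfy (A1)–(A4). They have $\varepsilon_\star=0<\varepsilon_0$, and for $\omega\ne0$,*
$$\lambda(\omega)=\frac{\omega^2\,\Psi'(\omega)^2}{p^2\,\Psi(\omega)(1-\Psi(\omega))}. \tag{2}$$
*This function tends to zero as $\omega\to0$ and as $|\omega|\to\infty$. For the polygon committee, $\mathcal G$ fixes no nonzero tensor of odd order below $K$.*

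**Online rules.** A rule keeps a matrix $W_i\in\mathbb R^{r\times d}$ with $r=d^{o(1)}$, initialized independently of the teacher. In round $i$ it observes $W_ix_i$, $\|x_i\|$ and $W_iW_i^\top$. It either queries $y_i$ (we write $\sigma_i=1$) or predicts it ($\sigma_i=0$). It then sets
$$W_{i+1}=A_iW_i+g_ix_i^\top .$$
The decision, the prediction, the matrix $A_i$ and the vector $g_i$ are arbitrary measurable functions of a random seed and of all observations so far. The final classifier is formed like a prediction in round $n+1$.

This class includes SGD on any network whose first layer has width $d^{o(1)}$, with any loss, step sizes, momentum, averaging or weight decay.

A rule is *informed* if it is also given $\beta$ as a free weight vector. Our lower bounds hold for informed rules, and hence for uninformed ones. Our algorithms are uninformed.

**Cost metrics.** We use the objectives of Cui, Mignacco and Mori. The first is the test error $\varepsilon_g$ of the final classifier, when the number of queries $\mathcal Q_n=\sum_i\sigma_i$ is at most $\gamma n$. The second is
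$$\mathcal R_n=(\mathcal M_n+\Delta\mathcal Q_n)/d,$$
where $\mathcal M_n$ counts wrong predictions and $\Delta>0$ is the price of a query. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Dynamics on the plateau

Consider an informed rule. Let $B_i\in\mathbb R^{r\times d}$ have orthonormal rows, orthogonal to $\beta$, which together with $\beta$ span a space containing the weights. Set
$$\Theta_i=B_iV,\qquad m_i=\|\Theta_i\|_F,\qquad \mathbf z_i=B_ix_i,\qquad h_i=\Theta_i^\top\mathbf z_i,\qquad \zeta_i=\|h_i\|/m_i .$$
If $m_i=0$, let $\zeta_i$ be the absolute value of the first entry of $\mathbf z_i$. The summary statistic $m_i$ measures specialization and starts at $d^{-1/2+o(1)}$.

Given the past, $\zeta_i^2$ is independent of $\omega_i$ and is a convex combination of squared standard Gaussians. From now on, $z$ denotes a standard Gaussian independent of $\omega$. For $F$ convex in its second argument, Jensen's inequality gives
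$$\mathbb E[F(\omega_i,\zeta_i^2)\mid\text{past}]\le\mathbb EF(\omega,z^2). \tag{3}$$

**Theorem 2.1 (Speed limit).** *Assume (A1). Let $n=O(d\ln d)$ and $\nu\in(0,1/3)$. For every informed online rule, w.h.p.,*
$$\ln(d\,m_{i+1}^2)\le\frac1d\sum_{j\le i}\sigma_j\lambda(\omega_j)\zeta_j^2+o(\ln d)$$
*simultaneously for all $i\le n$ such that $\max_{j\le i}m_j\le d^{-\nu}$.*

The limit is attained. For an open set $\mathcal S\subset\mathbb R^2$ that is symmetric under $z\mapsto-z$, write
$$\Lambda_{\mathcal S}=\mathbb E[\lambda(\omega)z^2\mathbf 1_{\mathcal S}(\omega,z)].$$

**Theorem 2.2 (Matching algorithm).** *Assume (A1)–(A3), $\Lambda_{\mathcal S}>0$ and $\epsilon>0$. There is an uninformed online rule with $p+3$ weight vectors whose final error tends to $\varepsilon_\star$ in probability. It has three stages:*

1. *It labels $o(d\ln d)$ samples to obtain an estimate $\hat w$ of $\beta$.*
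2. *For at most $(1+\epsilon)\,d\ln d/\Lambda_{\mathcal S}$ rounds, it trains a unit vector $v\perp\hat w$, and queries $x$ exactly when $(\langle\hat w,x\rangle,\langle v,x\rangle)\in\mathcal S$.*
3. *It labels $o(d\ln d)$ further samples.*

The two theorems are proved in Appendices A and B.

## 3 Minimizing the final error

For $\gamma\in(0,1]$, let $q_\gamma$ be the smallest $q\ge0$ with $\mathbb P[\lambda(\omega)z^2>q]\le\gamma$. Define
$$\mathcal S_\gamma=\{(\omega,z):\lambda(\omega)z^2>q_\gamma\},\qquad \Lambda(\gamma)=\Lambda_{\mathcal S_\gamma}.$$

**Theorem 3.1 (Optimal policy under a budget).** *Assume (A1)–(A3). Let $n=\lfloor\tau d\ln d\rfloor$ and allow at most $\gamma n$ queries.*

- *If $\tau\Lambda(\gamma)<1$, every online rule has $\varepsilon_g\ge\varepsilon_0-o(1)$ w.h.p.*
- *If $\tau\Lambda(\gamma)>1$, the rule of Theorem 2.2 with $\mathcal S=\mathcal S_\gamma$ and small $\epsilon$ has $\varepsilon_g\to\varepsilon_\star$ in probability.*

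For the two committees, when $q_\gamma>0$, the optimal policy at a given $z$ discards both the smallest and the largest margins. Its window widens as the disagreement $|z|$ grows. Cui, Mignacco and Mori found intermediate-margin policies for a linear classifier, because their update rule takes small steps at small margins. Here such policies are optimal even after the update rule has been optimized.

**Remark 3.2 (Margins are not enough).** Taking $\gamma=1$ shows that passive learning needs $(1+o(1))\,d\ln d/\mathbb E\lambda$ labels. Suppose instead that each query decision depends on the current sample only through $\omega$. Then, for any fixed $\tau$, beating the plateau error takes at least $(1-o(1))\,d\ln d/\sup\lambda$ labels. For the optimal policy the prefactor is $\gamma/\Lambda(\gamma)$. This tends to zero with $\gamma$, because $\lambda(\omega)z^2$ is unbounded.

## 4 Minimizing the cumulative cost

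On the plateau, the best prediction is wrong with probability $e(\omega)$. The myopic policy therefore queries when $e(\omega)>\Delta$, and pays $c_0=\mathbb E\min\{e(\omega),\Delta\}$ per round.

Let $C^\star$ be the positive root of
$$\mathbb E\min\{e(\omega),\ \Delta-C\lambda(\omega)z^2\}=0. \tag{4}$$
Under (A2) the left side is concave in $C$, equals $c_0>0$ at zero, and tends to $-\infty$. The root therefore exists and is unique.

**Theorem 4.1 (Optimal cumulative cost).** *Assume (A1)–(A3) and noiseless labels, $f\in\{0,1\}$. Let $n=\lfloor\tau d\ln d\rfloor$. Every online rule satisfies, w.h.p.,*
$$\frac{\mathcal R_n}{\ln d}\ge\min\{\tau c_0,\,C^\star\}-o(1).$$
*For every $\epsilon>0$, an uninformed rule comes within $\epsilon$ of this value w.h.p. If $\tau c_0\le C^\star$, it estimates $\beta$ and then follows the myopic policy. If $\tau c_0>C^\star$, it runs the rule of Theorem 2.2 with*
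$$\mathcal S^\star=\{(\omega,z):e(\omega)+C^\star\lambda(\omega)z^2>\Delta\},$$
*and then stops querying.*

Over a long horizon, a label is thus worth the mistake it avoids plus $C^\star$ times its contribution to specialization.

**Remark 4.2 (Cost of myopia).** A rule that queries only when $e(\omega)\ge\Delta$ has, w.h.p.,
$$\mathcal R_n/\ln d\ge c_0\min\{\tau,1/\Lambda^\circ\}-o(1),\qquad \Lambda^\circ=\mathbb E[\lambda(\omega)\mathbf 1\{e(\omega)\ge\Delta\}].$$
Under (A4), $\Lambda^\circ=O((\frac12-\Delta)^3)$ as $\Delta\uparrow\frac12$. On the other hand, (4) gives $C^\star\le\Delta/\mathbb E\lambda$. The ratio of the myopic cost to the optimal cost is therefore unbounded over $\tau$ and $\Delta<\frac12$.

The statements of Sections 3 and 4 are proved in Appendix C.

## 5 Uncertainty sampling stalls specialization

For an odd teacher $\lambda(0)=0$. The most uncertain samples then contribute nothing at the order captured by Theorem 2.1, and the label complexity is set by higher orders.

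Fix deterministic tolerances $\kappa_i\ge0$. An *uncertainty sampler* is an online rule of either of the following kinds.

- A *posterior sampler* is informed, and queries only if $|\mathbb P[y_i=1\mid\text{its observations}]-\frac12|\le\kappa_i$. We set $\theta_i=0$ in this case.
- A *margin sampler* queries only if $|\langle\hat w_i,x_i\rangle|\le\kappa_i$, where $\hat w_i$ is a unit vector chosen in the span of its weights before round $i$. We let $\theta_i$ be deterministic numbers such that, w.h.p., $\|\hat w_i-\beta\|\le\theta_i$ for all $i$.

The posterior sampler uses its exact uncertainty, including whatever it has learned about the hidden units. Define the *exploration* of a sampler as
$$\mathcal E=\sum_{i\le n}\min\{1,\ \kappa_i^3+\kappa_i\theta_i^2\}.$$

**Theorem 5.1 (Label complexity of uncertainty sampling).** *Assume (A1) and (A4). Let $k\ge3$ be odd and such that $\mathcal G$ fixes no nonzero tensor of odd order below $k$. For every $A>0$ and $\epsilon\in(0,1)$ there is $c>0$ with the following property. Every uncertainty sampler with*
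$$n\le d^A,\qquad \mathcal E\le c\,d\ln d,\qquad \mathcal Q_n\le d^{\,k-1-\epsilon}$$
*has $\varepsilon_g\ge\varepsilon_0-o(1)$ w.h.p.*

One may always take $k=3$, and for the polygon committee one may take $k=K$. By Theorem 3.1, both committees are learned from $O(d\ln d)$ random labels. The proof is in Appendix D.

**Remark 5.2 (Three schedules).** Write $t=i/d$.

1. If $\theta_i=0$ and $\kappa_i=t^{-a}$ with $a>1/3$, then $\mathcal E=O(d)$. Such a sampler needs $d^{k-1-o(1)}$ labels.
2. A sampler that labels every point with $|\omega|\le\kappa$, where $d^{-O(1)}\le\kappa\le1$, makes order $n\kappa$ queries. It needs $\Omega(\min\{\kappa^{-2}d\ln d,\ d^{k-1-\epsilon}\})$ labels. The bound grows as the sampler becomes more selective.
3. For linear teachers, Cui, Mignacco and Mori propose the margin threshold $\kappa_i\propto1/t$. Suppose $\theta_i=\theta(t)$ for a fixed bounded function with $\theta(t)\to0$. Then $\mathcal E=o(d\ln d)$, and $\mathcal Q_n=O(d\ln d)$ w.h.p. On an odd teacher satisfying (A1) and (A4), this schedule does not beat the plateau error on any polynomially long stream.

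## Conclusions

For the symmetric teachers studied here, label selection is governed by the escape from the plateau, and a label advances that escape in proportion to $\lambda(\omega)z^2$. This score gives the optimal policy and the exact leading constant for both objectives, over all online rules. For odd teachers it vanishes on the decision boundary of the unspecialized classifier. Concentrating the queries there raises the label complexity by a power of the dimension.

### Limitations and perspectives

The inputs are isotropic Gaussians, the teacher is exactly symmetric with fixed width, and the algorithms know $f$. The lower bounds do not cover coordinatewise methods such as Adam, or learners that store a large dataset and retrain. The constants are asymptotic in $\ln d$, so convergence may be slow. Theorem 5.1 does not cover a poorly calibrated network whose curved decision boundary explores by accident, and we do not prove a matching upper bound for the exponent $k-1$. Plateaus without irreducible symmetry, where $\mu$ becomes a matrix, are a natural next case.

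## A Proof of the speed limit

Write $\ell=\ln d$. The notation $\tilde O$ hides deterministic factors $d^{o(1)}$, uniformly over rounds. A quantity is *negligible* if it is smaller than every power of $1/d$. An event is *overwhelming* if its complement has negligible probability.

In Sections A.1 and A.2 we assume only (A1) and $n\le d^{O(1)}$. We fix $\nu\in(0,1/3)$ and condition on $\beta$.

### A.1 One round

Let $x_i^\perp$ be the component of $x_i$ orthogonal to $\beta$ and to the rows of $B_i$. Put $R_i=\|x_i^\perp\|$ and $\xi_i=V^\top x_i^\perp$, so that $u_i=h_i+\xi_i$. The *record* consists of the seed and the variables $(\omega_j,\mathbf z_j,R_j,\sigma_jy_j)$.

We choose the frames $B_i$ inductively, so that the coordinates of $W_i$ in the basis $(\beta,B_i)$ are functions of the record. The record then determines all observations. It also determines the coordinates of $W_{i+1}$ in the basis $(\beta,B_i,x_i^\perp/R_i)$. We can therefore take
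$$B_{i+1}=O_i\begin{pmatrix}B_i\\ (x_i^\perp)^\top/R_i\end{pmatrix},\qquad \Theta_{i+1}=O_i\begin{pmatrix}\Theta_i\\ \xi_i^\top/R_i\end{pmatrix}, \tag{5}$$
where $O_i\in\mathbb R^{r\times(r+1)}$ has orthonormal rows and is a function of the record through round $i$.

Let $\mathcal H_i$ be generated by $\Theta_1$, the record and the $\xi_j$ of earlier rounds, and $(\omega_i,\mathbf z_i,R_i)$. This last triple is independent of the past. Given the triple and the past, $x_i^\perp/R_i$ is a uniform direction in a space of dimension $d-r-1$. Thus, given $\mathcal H_i$ and when $m_i<1$, the vector $u_i$ has density
$$\rho_\Theta(u)=\det(I-\Theta^\top\Theta)^{-1/2}\,\rho\big((I-\Theta^\top\Theta)^{-1/2}(u-h)\big),$$
where $\rho(u)\propto(1-\|u\|^2/R^2)_+^{(d-r-p-3)/2}$. We drop the index $i$ when convenient.

Call a round *regular* if
$$m\le d^{-\nu},\qquad \|\mathbf z\|\le\ell\sqrt r,\qquad |R^2/d-1|\le d^{-1/3}.$$
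In a regular round $\|h\|=\tilde O(m)$. Differentiating $\rho$ gives, for every fixed $j\ge0$,
$$\|\nabla^j\rho(u)\|\le C_je^{-\|u\|^2/4}. \tag{6}$$

**Lemma A.1.** *Let $\psi:\mathbb R^p\to[-1,1]$ be $\mathcal G$-invariant, and put $\|\psi\|=\int|\psi|\phi$. In a regular round, up to additive errors $e^{-c\ell^2}$,*
$$\int\psi\rho_\Theta=\int\psi\rho+\tilde O(\|\psi\|m^2),\qquad \int\psi\rho=\int\psi\phi+\tilde O(\|\psi\|d^{-1/3}),$$
$$\int(u-h)\psi\rho_\Theta=\Big(\int(uu^\top-I)\psi\phi\Big)h+\tilde O(\|\psi\|\,m\,d^{-\nu}).$$

*Proof.* By (6) we may restrict every integral to the ball $\|u\|\le2\ell$. On the ball of twice that radius, the Hessian of $\ln\rho$ is bounded and $\nabla\ln\rho(u)=-s(u)u$, where
$$s(u)=\frac{d-r-p-3}{R^2-\|u\|^2}=1+O(d^{-1/3})$$
is radial. Consequently, for $\|u\|\le2\ell$,
$$\rho/\phi=1+\tilde O(d^{-1/3}),\qquad \rho_\Theta/\rho=1+s(u)\langle h,u\rangle+\tilde O(m^2).$$
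The integrals of $u\psi\rho$ and $su\psi\rho$ over the ball are vectors fixed by $\mathcal G$, so they vanish. Substitution gives the three formulas. ∎

We use the following notation.

- $P_i(y)=\mathbb P[y_i=y\mid\mathcal H_i]$.
- $P_i^0(y)$ is the same probability computed with $\rho$ in place of $\rho_\Theta$. It depends only on $(\omega_i,R_i)$.
- $\Psi_y(\omega)=\mathbb P[y\mid\omega]$ and $\mu_i=\mu(\omega_i,y_i)$.
- A label $y$ is *common* if $\Psi_y(\omega_i)\ge\delta:=e^{-\ell^{3/2}}$.

Set $\tilde\xi_i=\xi_i\mathbf 1\{\|\xi_i\|\le\ell\}$ and
$$b_i=\mathbb E[\tilde\xi_i\mid\mathcal H_i,\sigma_iy_i],\qquad D_i=\sigma_i\sum_{y\text{ common}}\frac{(P_i(y)-P_i^0(y))^2}{P_i^0(y)}.$$
If $\sigma_i=0$, then $b_i=0$ by symmetry.

Apply Lemma A.1 to $\psi=f(\omega,\cdot)$ and to $\psi=1-f(\omega,\cdot)$, and use (1). In a regular round, for common labels and up to negligible errors,
$$P_i(y)=\Psi_y(\omega_i)\big(1+\tilde O(d^{-\nu})\big),\qquad D_i=\tilde O(m_i^4),\qquad b_i=\sigma_i\big(\mu_ih_i+\tilde O(m_id^{-\nu})\big). \tag{7}$$
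The truncations are harmless because $e^{-c\ell^2}/\delta$ is negligible. For the same reason, a common label has $|\mu_i|=O(\ell^2)$. A label that is not common has probability at most $2\delta$ under both $P_i$ and $P_i^0$.

Two consequences will be used repeatedly. First, in a regular round,
$$\text{every prediction is wrong with probability at least }e(\omega_i)-o(1)\text{ given }\mathcal H_i. \tag{8}$$
Second, with overwhelming probability, every round with $m_i\le d^{-\nu}$ is regular, has a common label, and has $\tilde\xi_i=\xi_i$.

### A.2 Accumulating many rounds

**Lemma A.2.** *With overwhelming probability, for all $0\le i\le n$ such that $m_1,\dots,m_i\le d^{-\nu}$,*
$$d\,m_{i+1}^2\le(1+o(1))\sum_{j\le i}\|b_j\|^2+\tilde O\Big(1+\sum_{j\le i}D_j\Big).$$

*Proof.* Iterating (5) gives
$$\Theta_{i+1}=M\Theta_1+\sum_{j\le i}a_j\xi_j^\top/R_j ,$$
where the matrix $(M,a_1,\dots,a_i)$ has orthonormal rows and is a function of the record. Define
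$$\Xi_i=\sum_{j\le i}a_j(\tilde\xi_j-b_j)^\top\big/\max\{R_j,\sqrt{d/2}\}.$$
A matrix with orthonormal rows is a contraction. On the overwhelming event of Section A.1, therefore,
$$\sqrt d\,m_{i+1}\le\sqrt d\,m_1+(1+o(1))\Big(\sum_{j\le i}\|b_j\|^2\Big)^{1/2}+\sqrt d\,\|\Xi_i\|_F. \tag{9}$$
Since $V$ is a uniform frame in $\beta^\perp$, we have $dm_1^2=\tilde O(1)$ with overwhelming probability.

The sum $\Xi_i$ is not a martingale. The coefficient $a_j$ depends on later labels, and those labels depend on $\xi_j$. To remove this dependence, let $\mathbb Q$ be the law of the following modified process. Each queried label is drawn from $P_j^0$ instead of $P_j$. The vector $\xi_j$ is then drawn from its *original* conditional law given $(\mathcal H_j,\sigma_jy_j)$. For labels with $P_j(y)=0$, we take that law to be the point mass at zero.

Under $\mathbb Q$ the record evolves without reference to the $\xi_j$. Conditionally on the entire record, the $a_j$ are constants, and the $\tilde\xi_j-b_j$ are martingale differences of norm at most $2\ell$.

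For $Z\in\mathbb R^{r\times p}$ with $\|Z\|_F=1$, we have $\sum_j\|Z^\top a_j\|^2\le1$. Azuma's inequality gives
$$\mathbb Q[\langle Z,\Xi_i\rangle\ge t]\le e^{-dt^2/(16\ell^2)}.$$
A union bound over a $\frac12$-net of size $5^{rp}$, followed by integration, yields
$$\mathbb E_{\mathbb Q}\exp\big(d\|\Xi_i\|_F^2/(128\ell^2)\big)\le1+5^{rp}.$$

Let $\mathcal L_i=\prod_{j\le i:\,\sigma_j=1}P_j(y_j)/P_j^0(y_j)$. Every nonnegative function $F$ of the first $i$ rounds satisfies $\mathbb E[F/\mathcal L_i]\le\mathbb E_{\mathbb Q}F$. By Markov's inequality and a union bound over $i$, with overwhelming probability,
$$d\|\Xi_i\|_F^2\le128\ell^2\big(\ln(1+5^{rp})+\ell^2+\ln\mathcal L_i\big). \tag{10}$$

It remains to bound $\mathcal L_i$. In a regular round with a query,
$$\sum_{y\text{ common}}\frac{P_j(y)^2}{P_j^0(y)}=D_j+\sum_{y\text{ common}}\big(2P_j(y)-P_j^0(y)\big)\le1+D_j+2\delta .$$
Consider $\mathcal L_i\prod_{j\le i}(1+D_j+2\delta)^{-1}$, set to zero from the first irregular round or uncommon queried label onward. This process is a nonnegative supermartingale. Hence, with overwhelming probability,
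$$\ln\mathcal L_i\le\sum_{j\le i}D_j+2n\delta+\ell^2$$
for all $i$ in the statement. Insert this into (10). Then square (9), using $(a+b)^2\le(1+1/\ell)a^2+(1+\ell)b^2$. ∎

### A.3 Proof of Theorem 2.1

Since $\|h_j\|=m_j\zeta_j$, Lemma A.2 and (7) give
$$d\,m_{i+1}^2\le\tilde O(1)+\sum_{j\le i}m_j^2\Big((1+o(1))\sigma_j\mu_j^2\zeta_j^2+\tilde O(d^{-\nu})\Big).$$
By the discrete Gronwall inequality and $n=O(d\ell)$,
$$\ln(d\,m_{i+1}^2)\le\frac{1+o(1)}d\sum_{j\le i}\sigma_j\mu_j^2\zeta_j^2+o(\ell).$$

Restrict the sum to regular rounds with common labels, which w.h.p. changes nothing. Its terms are then $\tilde O(1)$. By (7), their means given $\mathcal H_j$ are at most $(1+o(1))\sigma_j\lambda(\omega_j)\zeta_j^2$. Azuma's inequality replaces the terms by their means at a cost $\tilde O(\sqrt n)$, uniformly in $i$. Finally, $\sum_{j\le n}\lambda(\omega_j)\zeta_j^2=O(n)$ w.h.p., so the factors $1+o(1)$ contribute $o(\ell)$. ∎

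## B The matching algorithm

We prove Theorem 2.2. Write $\Pi=(\beta,V)$, $U=\Pi^\top x=(\omega,u)$ and $n_0=\lceil d\sqrt\ell\rceil$. Let $e_0$ be the first basis vector of $\mathbb R^{1+p}$.

### B.1 The linear direction

Let $\hat w$ be the normalized average of $y_ix_i$ over $n_0$ samples. Before normalization, the coordinates of this average in $\Pi$ are $\mathbb E[y\omega]e_0+O_P(d^{-1/2})$, by (1). Its orthogonal component is an isotropic Gaussian with squared norm $d/n_0+O_P(d^{-1/2})$. By (A2),
$$a:=\Pi^\top\hat w=a_de_0+O_P(d^{-1/2})$$
for a deterministic sequence $a_d\to1$.

### B.2 Leaving the plateau

**The update.** Choose $\chi(\cdot,\cdot,y)\in C_c^\infty(\mathcal S)$, odd in its second argument, so that
$$\iota=\mathbb E\big[\big(\chi(\omega,z,y)-\mathbf 1_{\mathcal S}(\omega,z)\mu(\omega,y)z\big)^2\big]$$
is small. Here $z$ is independent of $(\omega,y)$. Such a choice exists because $\mathcal S$ is open and symmetric.

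Fix a small $\eta>0$, and start from a uniform unit vector $v_0\perp\hat w$. In block $j$, which has $\lfloor\eta d\rfloor$ rounds, set
$$s_i=\langle\hat w,x_i\rangle,\quad z_i=\langle v_j,x_i\rangle,\quad G_j=\frac1d\sum_i\chi(s_i,z_i,y_i)P^\perp x_i,\quad v_{j+1}=\frac{v_j+G_j}{\sqrt{1+\|G_j\|^2}} .$$
Here $P^\perp$ projects orthogonally to $\hat w$ and $v_j$. Only labels with $(s_i,z_i)\in\mathcal S$ are needed.

**The mean of one block.** Let $c=\Pi^\top v_j$. Gaussian integration by parts in the directions orthogonal to $\Pi$ gives
$$\mathbb E[\chi P^\perp x]=P^\perp\Pi\,J(a,c),\qquad J(a,c)=\mathbb E[\chi U]-a\,\mathbb E\partial_s\chi-c\,\mathbb E\partial_z\chi. \tag{11}$$

Given $(U,y)$, the pair $(s,z)$ is Gaussian with mean $(a,c)^\top U$ and covariance $I_2-(a,c)^\top(a,c)$. Derivatives in this mean and covariance become derivatives of $\chi$. Hence $J$ and $S(a,c)=\mathbb E\chi^2$ have bounded derivatives of every order on the convex set $\|(a,c)\|_{\rm op}\le1$. Replacing $v_j$ by $-v_j$ shows that $J$ is odd in $c$ and that $S$ is even in $c$.

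By (1), the Jacobian $\partial_cJ(a_de_0,0)$ is block diagonal. Its $p\times p$ block is
$$\mathbb E[\partial_z\chi\,(uu^\top-I)]=\alpha_dI,\qquad \alpha_d=\mathbb E[z\chi(s,z,y)\mu(\omega,y)],$$
with expectations taken at $(a_de_0,0)$. Therefore, w.h.p.,
$$J(a,c)=\operatorname{diag}(O(1),\alpha_dI)\,c+O\big(\|c\|(\|c\|^2+d^{-1/3})\big). \tag{12}$$

Put $S_d=S(a_de_0,0)$. Expanding the square that defines $\iota$ shows that $2\alpha_d-S_d\to\Lambda_{\mathcal S}-\iota$. Define the growth factor
$$\Gamma=\frac{1+\eta\alpha_d}{\sqrt{1+\eta S_d}}.$$
Choosing first $\iota$ and then $\eta$ small, we obtain
$$\lim_{d\to\infty}\frac{2\ln\Gamma}\eta>\frac{\Lambda_{\mathcal S}}{1+\epsilon}. \tag{13}$$

**Fluctuations.** Condition on the labels in a block and on the projections of its samples onto $\operatorname{span}(\Pi,\hat w,v_j)$. The component of $G_j$ orthogonal to this span is then Gaussian, with variance $d^{-2}\sum_i\chi_i^2$ per coordinate. The component inside the span is a sum of independent sub-Gaussian vectors of bounded dimension. Its mean is $O(\|c\|)$ by (11) and (12). So, w.h.p., in each of $O(\ell)$ blocks,
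$$\|G_j\|^2=\eta S_d+O(\|c\|^2+d^{-1/3}).$$

Write $c_j=\Pi^\top v_j$. Since $\Pi^\top P^\perp\Pi=I-aa^\top-c_jc_j^\top$ and $a_d\to1$, we obtain
$$c_{j+1}=\operatorname{diag}(\Gamma',\Gamma I)\,c_j+\frac{Y_j}{\sqrt d}+O\Big(\big(\|c_j\|+\|Y_j\|/\sqrt d\big)\big(\|c_j\|^2+d^{-1/3}\big)\Big). \tag{14}$$
Here $\Gamma'=(1+o(1))/\sqrt{1+\eta S_d}$ lies in $(0,1)$, and
$$Y_j=\sqrt d\;\Pi^\top\big(G_j-\mathbb E[G_j\mid\text{past}]\big)\big/\sqrt{1+\eta S_d}$$
has bounded second moment.

**Iteration.** Stop after $L$ blocks, where $L$ is the first integer with $\Gamma^L\ge\sqrt d\,\ell^{-1/8}$. By (13), this takes at most $(1+\epsilon)d\ell/\Lambda_{\mathcal S}$ rounds for large $d$. Put
$$X_j=\sqrt d\,\Gamma^{-j}c_j,\qquad Z=\|X_0\|+\sum_{j<L}\Gamma^{-j}\|Y_j\|=O_P(1).$$
Equation (14) gives
$$\|X_{j+1}\|\le\big(\|X_j\|+\Gamma^{-j}\|Y_j\|\big)\big(1+C\|c_j\|^2+Cd^{-1/3}\big).$$
As long as $\|X_j\|\le2Z$, the sum of the $\|c_j\|^2$ is $O(Z^2\ell^{-1/4})=o_P(1)$. By induction, w.h.p., $\|X_j\|\le2Z$ for all $j\le L$. In particular $\max_j\|c_j\|=o_P(1)$.

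Let a superscript $V$ denote the last $p$ coordinates. Summing (14) gives
$$u_1:=X_L^V=X_0^V+\sum_{j<L}\Gamma^{-j-1}Y_j^V+o_P(1).$$
The vector $X_0^V$ converges in law to $\mathcal N(0,I_p)$. For each fixed $j$, the central limit theorem shows that $Y_j^V$, given the past, converges to one fixed centered Gaussian law. The tail of the series is uniformly small in $L^2$. Hence $u_1$ converges in law to a nondegenerate Gaussian.

### B.3 Recovering the teacher

Keep $v_L$ fixed. Let $v^{(1)}$ be the average of $\sqrt d\,\Gamma^{-L}\alpha_d^{-1}\chi P^\perp x$ over $n_0$ fresh samples. We have $P^\perp\beta=o_P(1)$ and $P^\perp V=V+o_P(1)$. By (11) and (12), the conditional mean of $v^{(1)}$ is $Vu_1+o_P(1)$. Its fluctuation has norm $O_P(\ell^{1/8}\sqrt{d/n_0})=o_P(1)$.

For $j=1,\dots,p-1$, average
$$\varphi(\langle\hat w,x\rangle)\,y\,H_l(x)[v^{(1)},\dots,v^{(1)},v^{(j)},\cdot\,]$$
over $n_0$ fresh samples. Remove the component along $\hat w$ and call the result $v^{(j+1)}$. Each summand is a combination of $x$, $v^{(1)}$ and $v^{(j)}$ with observable coefficients, so this is an online update.

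The fluctuation of the average is $O_P(\sqrt{d/n_0})$. By Bessel's inequality, replacing $\varphi(\langle\hat w,x\rangle)$ by $\varphi(\omega)$ changes its mean by $o_P(1)$. The tensor $\mathbb E[\varphi(\omega)yH_l(x)]$ is supported on the span of $\Pi$, and its restriction to $V$ is $T$. By induction, $v^{(j)}=Vu_j+o_P(1)$, with $u_j$ as in (A3).

The limit law of $u_1$ has a density. By (A3), the least singular value of $(u_1,\dots,u_p)$ is therefore bounded away from zero in probability. Orthonormalizing the $v^{(j)}$ gives $\hat V=VO+o_P(1)$ for some unknown $O\in O(p)$.

Finally, consider the classifiers
$$x\mapsto\operatorname{sign}\big(f(\langle\hat w,x\rangle,O'\hat V^\top x)-\tfrac12\big),$$
with $O'$ in a $1/\ell$-net of $O(p)$ and $\operatorname{sign}0=1$. For one choice of $O'$, the argument of $f$ is a standard Gaussian vector within $o_P(1)$ of $U$ in $L^2$. Approximating the Bayes classifier by continuous functions in Gaussian $L^1$ shows that this choice has error $\varepsilon_\star+o_P(1)$. The net has $\ell^{O(1)}$ elements, so by Hoeffding's inequality the best classifier on $d$ fresh labels also has this error.

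The first and third stages use $O(d\sqrt\ell)$ labels, and $p+3$ vectors suffice throughout. ∎

## C Proofs for the two objectives

Here $n=\lfloor\tau d\ell\rfloor$. Every sum below has terms of bounded variance. By Doob's inequality, its partial sums differ from the sums of the conditional means by $O_P(\sqrt n)$, uniformly in the endpoint.

Let $i_*$ be the first $i\le n$ with $m_{i+1}>d^{-\nu}$, if there is one. If there is none, then (8) applied to a test sample gives $\varepsilon_g\ge\varepsilon_0-o(1)$.

**Proof of Theorem 3.1.** The law of $\lambda(\omega)z^2$ has no positive atom, so
$$\Lambda(\gamma)=\gamma q_\gamma+\mathbb E(\lambda(\omega)z^2-q_\gamma)_+ .$$
Pointwise, $\sigma\lambda\zeta^2\le q_\gamma\sigma+(\lambda\zeta^2-q_\gamma)_+$. The budget and (3) give, w.h.p.,
$$\sum_{j\le n}\sigma_j\lambda(\omega_j)\zeta_j^2\le n\Lambda(\gamma)+o(n).$$
Suppose $\tau\Lambda(\gamma)<1$, and choose $\nu$ with $\tau\Lambda(\gamma)<1-2\nu$. If $i_*$ existed, Theorem 2.1 would give $m_{i_*+1}^2\le d^{\tau\Lambda(\gamma)-1+o(1)}<d^{-2\nu}$, a contradiction. This proves the lower bound.

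If $\tau\Lambda(\gamma)>1$, apply Theorem 2.2 with $1+\epsilon<\tau\Lambda(\gamma)$. The set $\mathcal S_\gamma$ is open because $\lambda$ is lower semicontinuous. The second stage occupies a fraction of the stream bounded away from one, and queries each sample with probability at most $\gamma$. The budget is therefore respected w.h.p., and the rule can stop querying otherwise. ∎

For Remark 3.2, $\sigma_j$ is independent of $\zeta_j$ given the past and $\omega_j$. Hence $\sum_j\sigma_j\lambda(\omega_j)\zeta_j^2\le\mathcal Q_n\sup\lambda+o(n)$, and the same argument applies.

**Proof of Theorem 4.1.** By (8), the cost of the rounds up to $i_*$ (or up to $n$) is w.h.p. at least
$$\sum_j\big(\Delta\sigma_j+(1-\sigma_j)e(\omega_j)\big)-o(n).$$
If $i_*$ does not exist, this is at least $(c_0-o(1))n$. Otherwise, use the pointwise bound
$$\Delta\sigma+(1-\sigma)e-C^\star\sigma\lambda\zeta^2\ge\min\{e,\ \Delta-C^\star\lambda\zeta^2\}.$$
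The right side is concave in $\zeta^2$, so its conditional mean is nonnegative by (3) and (4). Theorem 2.1 then gives
$$\mathcal R_n\ge\frac{C^\star}d\sum_{j\le i_*}\sigma_j\lambda(\omega_j)\zeta_j^2-o(\ell)\ge C^\star(1-2\nu)\ell-o(\ell).$$
Since $\nu$ is arbitrarily small, the lower bound follows.

For the upper bound, predict $\operatorname{sign}(\Psi(\langle\hat w,x\rangle)-\frac12)$ until the final classifier is available. Querying when $e(\langle\hat w,x\rangle)>\Delta$ costs $c_0+o_P(1)$ per round, which attains $\tau c_0$.

Now suppose $\tau c_0>C^\star$. During the second stage, $\hat w-\beta$ and $\Pi^\top v_j$ are uniformly $o_P(1)$. The mean cost per round therefore tends to
$$\mathbb E\big[\Delta\mathbf 1_{\mathcal S^\star}+e(\omega)(1-\mathbf 1_{\mathcal S^\star})\big]=C^\star\Lambda_{\mathcal S^\star},$$
where the equality is (4). The left side is at least $c_0$. Thus $\tau\Lambda_{\mathcal S^\star}>1$, and the algorithm fits in the stream for small $\epsilon$.

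The second stage costs at most $((1+\epsilon)C^\star+o(1))d\ell$ w.h.p. The other stages cost $o(d\ell)$. The remaining rounds cost $o_P(n)$, because $\varepsilon_\star=0$. ∎

For Remark 4.2, $\sum_{j\le i}\sigma_j\lambda(\omega_j)\zeta_j^2\le i\Lambda^\circ+o(n)$. Hence $i_*\Lambda^\circ\ge(1-2\nu-o(1))d\ell$ whenever $i_*$ exists, and each earlier round costs at least $c_0-o(1)$ on average. Under (A4), $\lambda(\omega)\le C\omega^2$, as shown in (15) below. For $\Delta$ near $\frac12$, the condition $e(\omega)\ge\Delta$ forces $|\omega|\le C(\frac12-\Delta)$. These two bounds give the estimate on $\Lambda^\circ$.

## D Proof of Theorem 5.1

We use Sections A.1 and A.2 with $\nu=1/4$. Put $\bar\omega=\min\{|\omega|,1\}$ and split
$$f(\omega,\cdot)=\tfrac12+\psi_0+\psi_1,\qquad \psi_0=f(0,\cdot)-\tfrac12,\qquad \psi_1=f(\omega,\cdot)-f(0,\cdot).$$
Both $\psi_0$ and $\psi_1$ are $\mathcal G$-invariant. By (A4), $\psi_0$ is odd and $\|\psi_1\|\le C\bar\omega$.

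Only $\psi_1$ contributes to $\int(uu^\top-I)f\phi$. Thus $|\mu|\le C|\omega|$ for small $|\omega|$. Since $\lambda\le2$, it follows that
$$\lambda(\omega)\le C\bar\omega^2\quad\text{for all }\omega. \tag{15}$$

### D.1 Cancellation on the boundary

**Lemma D.1.** *In a regular round with a common label, up to negligible errors,*
$$b=\sigma\big(\mu h+\tilde O(\bar\omega\,m\,d^{-1/4}+m^{k-1})\big),\qquad D=\sigma\,\tilde O(\bar\omega^2m^4+m^{2k}).$$
*In every regular round, up to a negligible error,*
$$P(1)=\Psi(\omega)+\tilde O(\bar\omega d^{-1/4}+m^k).$$

*Proof.* When $|\omega|$ exceeds a small constant, the claims follow from Section A.1. Otherwise both labels have probability at least $1/4$. It then suffices to estimate $\int f\rho_\Theta$ and $\int(u-h)f\rho_\Theta$.

The constant $\frac12$ contributes $\frac12$ and $0$ to these integrals. Lemma A.1 applied to $\psi_1$ gives the main terms and the errors that contain $\bar\omega$. It remains to show that
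$$\int\psi_0\rho_\Theta=\tilde O(m^k),\qquad \int(u-h)\psi_0\rho_\Theta=\tilde O(m^{k-1}). \tag{16}$$

Fix $\mathbf z$ and $R$. For $g\in O(p)$ we have $\rho_{\Theta g^\top}(u)=\rho_\Theta(g^{-1}u)$. Hence $\Theta\mapsto\int\psi_0\rho_\Theta$ is invariant under $\mathcal G$ and odd in $\Theta$. Its Taylor terms of even degree vanish by oddness.

A Taylor term of odd degree $j$ is an invariant homogeneous polynomial in the rows of $\Theta$. By polarization, its coefficients are $\mathcal G$-invariant tensors of order $j$. It therefore vanishes for $j<k$.

The same argument applies to $(\Theta,w)\mapsto\int\langle w,u-h\rangle\psi_0\rho_\Theta$, with $w\in\mathbb R^p$ treated as an extra row. So the Taylor terms of the second integral in (16) vanish in all degrees below $k-1$.

Along the path $t\Theta$, $t\in[0,1]$, the density has center $th$ and shape matrix $I-t^2\Theta^\top\Theta$. Here $\|h\|=\tilde O(m)$ and $\|\Theta^\top\Theta\|\le m^2$. By (6), the $j$-th derivative in $t$ of either integral is $\tilde O(m^j)$. Taylor's theorem gives (16). ∎

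### D.2 The sampler stays on the plateau

Set $\bar m^2=d^{-1+\epsilon/k}$, so that $\bar m\le d^{-1/3}$. Combine Lemmas A.2 and D.1 with the discrete Gronwall inequality. With overwhelming probability, whenever $m_1,\dots,m_i\le\bar m$,
$$d\,m_{i+1}^2\le\tilde O(1)\exp\Big(\frac1d\sum_{j\le i}\sigma_j\big(3\mu_j^2\zeta_j^2+\bar\omega_j^2\big)+\tilde O\Big(\frac{\mathcal Q_n\bar m^{2k-4}}d\Big)\Big). \tag{17}$$
By the bound on $\mathcal Q_n$, the last term in the exponent is $\tilde O(d^{-2\epsilon/k})=o(1)$.

We will show that the sum in (17) is at most $C\mathcal E+o(d)$. For $c\le\epsilon/(2kC)$, the right side of (17) is then at most $d^{\epsilon/(2k)+o(1)}<d\bar m^2$. Induction gives $m_{n+1}\le\bar m$, and (8) proves the theorem.

We use the following Chernoff bound. If adapted variables take values in $[0,M]$ and their conditional means sum to at most $E$, then their sum is at most $2E+M\ell^2$ with overwhelming probability. We apply it to the terms $3\m\mu_j^2\zeta_j^2+\bar\omega_j^2$, restricted to regular rounds, common labels and a query window. These terms are $\tilde O(1)$. By (7) and (15), their means given $\mathcal H_j$ are at most $C\bar\omega_j^2(1+\zeta_j^2)$ times the indicator of the window.

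**Margin samplers.** Take the window $\{|s_j|\le\kappa_j,\ \|\hat w_j-\beta\|\le\theta_j\}$, where $s_j=\langle\hat w_j,x_j\rangle$. With high probability it contains every query.

Suppose $\kappa_j\le1$. Given the past and $s_j$ in the window, $\omega_j$ is Gaussian with mean at most $\kappa_j$ in absolute value and variance at most $\theta_j^2$. Moreover $\zeta_j$ has a bounded fourth moment. The window has probability at most $\kappa_j$. By the Cauchy–Schwarz inequality, the conditional mean of the $j$-th term is at most $C\kappa_j(\kappa_j^2+\theta_j^2)$. For any $\kappa_j$ it is also at most $C$. The sum in (17) is thus at most $C\mathcal E+\tilde O(1)$ w.h.p., as required.

**Posterior samplers.** Call round $j$ *bad* if it is irregular or if $m_j>\bar m$. Let $j_*$ be the first round at which the conditional probability of being bad, given the rule's observations at its query decision, exceeds $\bar m^k$.

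These observations include $\omega_j$. For $j<j_*$, averaging the last estimate of Lemma D.1 gives
$$\mathbb P[y_j=1\mid\text{observations}]=\Psi(\omega_j)+\tilde O(\bar\omega_jd^{-1/4}+\bar m^k).$$
By (A4), a query at such a round satisfies either $\bar\omega_j\le C\kappa_j$ or $\bar\omega_j=\tilde O(\bar m^k)$.

For queries of the first type, take the window $\{\bar\omega_j\le C\kappa_j\}$. The conditional mean of the $j$-th term is at most $C\min\{1,\kappa_j^3\}$, so these queries contribute at most $C\mathcal E+\tilde O(1)$. Queries of the second type contribute $\tilde O(\mathcal Q_n\bar m^{2k})=o(d)$, because $|\mu_j|\le C\bar\omega_j$ for them.

On an overwhelming event, the induction therefore gives $m_j\le\bar m$ for all $j\le\min\{j_*,n+1\}$, and none of these rounds is bad. By the definition of $j_*$,
$$\bar m^k\,\mathbb P[j_*\le n]\le\mathbb P[j_*\le n\text{ and round }j_*\text{ is bad}].$$
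The right side is negligible, while $\bar m^k\ge d^{-k/2}$. So $j_*>n$ w.h.p., and $m_{n+1}\le\bar m$. ∎

## E The two committees

We prove Lemma 1.1.

**Conditions (A1) and (A4).** Both groups act irreducibly without fixed vectors, and both teachers are odd. In each case
$$y=\operatorname{sign}\sum_j\operatorname{sign}(\omega+\langle a_j,u\rangle)$$
for pairwise nonparallel nonzero vectors $a_j\in\mathbb R^p$. The functions $f(\omega,\cdot)$ and $f(\omega',\cdot)$ differ only on $K$ slabs of width $O(|\omega-\omega'|)$. This gives the continuity in (A1) and the upper bound in (A4).

The function $f(0,\cdot)$ is constant on the cells cut out by the hyperplanes $a_j^\perp$, and by oddness it is not constant overall. Some wall therefore separates cells with different labels. Changing $\omega$ moves this wall at a positive speed, and $f$ is nondecreasing in $\omega$. This gives the lower bound in (A4).

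**Formula (2) and condition (A2).** Monotonicity and (A4) give $\mathbb E[y\omega]>0$. Since $f$ is scale invariant, $\mathbb E_uf(\omega,tu)=\Psi(\omega/t)$ for $t>0$. The left side is smooth in $t$. Differentiating at $t=1$ gives
$$\mathbb E_u\big[f(\omega,u)(\|u\|^2-p)\big]=-\omega\Psi'(\omega).$$
Together with (1), this proves (2).

As $\omega$ goes from $0$ to $\infty$, $\Psi$ rises from $\frac12$ to $1$. Hence $\mathbb E\lambda>0$ and $\varepsilon_0>0$. The labels are noiseless, so $\varepsilon_\star=0$. The limit of $\lambda$ at zero follows from (15). Hölder's inequality gives $\lambda(\omega)\le C\sqrt{e(\omega)}$, which tends to zero as $|\omega|\to\infty$.

**Condition (A3) for the majority committee.** Take $l=3$ and $\varphi=1$, and identify $\mathbb R^p$ with $\mathbf 1^\perp\subset\mathbb R^K$. The Fourier coefficients of Boolean majority at levels one and three are $M_1>0$ and $M_3=-M_1/(K-2)$ (O'Donnell, 2014, Section 5.3).

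In the coordinates $\langle\beta_j,x\rangle$, the tensor $\mathbb E[yH_3]$ has diagonal entries $-M_1\sqrt{2/\pi}$. Its entries at three distinct indices equal $M_3(2/\pi)^{3/2}$, and its other entries vanish. For $a\perp\mathbf 1$, the sum of $a_ia_ja_{j'}$ over distinct indices equals $2\sum_ja_j^3$. Hence
$$T[a,a,a]=\sqrt{2/\pi}\,\Big(\frac4\pi M_3-M_1\Big)\sum_ja_j^3,$$
and the prefactor is nonzero.

So $u_{j+1}$ is a nonzero multiple of the centered coordinatewise product of $u_1$ and $u_j$. It follows that $u_j$ is a polynomial of exact degree $j$ applied to the coordinates of $u_1$. When those coordinates are distinct, the Vandermonde determinant shows that $\mathbf 1,u_1,\dots,u_{K-1}$ span $\mathbb R^K$.

**The polygon committee.** Identify $\mathbb R^2$ with $\mathbb C$. Under rotations, a tensor of odd order $j$ has only odd frequencies, of absolute value at most $j$. Invariance under rotation by $2\pi/K$ allows only multiples of $K$. There is therefore no nonzero invariant tensor of odd order below $K$.

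For (A3), take $l=K$. At $\omega=0$ the label is $\pm\operatorname{sign}\operatorname{Re}u^K$, with a fixed sign. It is thus correlated with $\operatorname{Re}u^K$, which is harmonic and hence a Hermite polynomial of degree $K$. By continuity, $T\ne0$ when $\varphi\ge0$ is concentrated near zero.

Dihedral invariance forces $T[a,\dots,a]$ to be a multiple of $\operatorname{Re}a^K$. Thus $u_2$ is a nonzero real multiple of $\bar u_1^{\,K-1}$. The vectors $u_1$ and $u_2$ are linearly independent unless $u_1^K$ is real, which happens only on a null set. ∎
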